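# On Classifying with Sampled Hubs: Exact Counts Can Fail Where Estimates Succeed

Claude

*Autonomous unpublished manuscript*

## Abstract

SamHub samples $s$ of $n$ points to estimate how often each point occurs in $k$-nearest neighbor (kNN) lists, and its authors use the estimates to down-weight hubs in a kNN vote. We ask whether this classifier would do better with exact counts. Throughout, labels are binary, $k\to\infty$ and $k/n\to0$. We prove that the classifier is consistent for all distributions on $\mathbb R^d$ if and only if $\limsup s/n<1$. With exact counts, there is a noiseless distribution on the line on which its error tends to 1 along a subsequence. The classical hubness-weighted kNN rule fails in the same way in the plane. In Hilbert space, no weighting of the $k$ neighbors is consistent for all distributions, but one can instead give each detected hub the majority label of the sampled points that list it. We show that this makes kNN consistent in all separable metric spaces if and only if $s=\omega(n/k)$ and the hub threshold is $O(ks/n)$.

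## Introduction

A hub takes part in many kNN votes, so one misleading label can cause many errors. Dong et al. (2025) detect hubs with *SamHub*. Its filtering step computes the kNN lists of $s$ sampled points and keeps the $s$ most frequent entries as candidates. Its verifying step recomputes every list over the candidates. A point whose resulting count is $z$ standard deviations above the mean then votes with weight $e^{-z}$.

These counts are offered as a cheap substitute for the exact $k$-occurrences, which they equal when $s=n$. One would expect sampling to cost some accuracy. We ask: *would exact counts give a better classifier, and how many samples does a hub-aware classifier need?*

We answer in terms of consistency, that is, convergence of the expected error to the Bayes error, for binary labels, $k\to\infty$ and $k/n\to0$.

- **The bias of SamHub protects the classifier.** In $\mathbb R^d$, it is consistent for all distributions exactly when $\limsup s/n<1$. Otherwise its error can approach 1 along a subsequence although the Bayes error is 0 (Theorem 1).
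- **Other weights also fail.** The label-aware weights of Radovanović, Nanopoulos, and Ivanović (2010) can fail in the same way in the plane. In Hilbert space every weighting can (Theorem 2).
- **Relabeling the hubs works in every separable metric space.** It uses only the filtering step. With a suitable hub threshold, $\omega(n/k)$ samples are necessary and sufficient (Theorem 3). With a 10% sample, it also keeps the convergence rate of kNN under smoothness and margin conditions (Theorem 4).

The first result has a simple cause. With exact counts, a few unpopular points can lie many standard deviations below the mean and outvote all others. The verifying step gives count zero to $n-s$ points, so no point can be unusually unpopular.

## Related Works

The hubness-weighted rule hw-kNN (Radovanović, Nanopoulos, and Ivanović 2010) applies exponential weights to *bad* occurrences, those in lists of points with a different label. In h-FNN (Tomašev et al. 2014), a frequent neighbor votes with the label frequencies of the points that list it. Our relabeling rule is a sampled, hard-label form of that idea. We know of no earlier consistency analysis of either rule or of the SamHub weights.

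Plain kNN is consistent for all distributions on $\mathbb R^d$ (Stone 1977), but not on Hilbert space (Preiss 1979; Cérou and Guyader 2006). Collins, Kumari, and Pestov (2020) point to hubs as an obstacle to extending Stone's proof. Pestov (2025) completes the characterization of the complete separable spaces in which kNN is always consistent, and Györfi et al. (2026) treat regression. Our counterexamples use nested constructions in the style of Preiss.

OptiNet (Hanneke et al. 2021) and Proto-NN (Györfi and Weiss 2021) are consistent in every separable metric space; see also Kerem and Weiss (2023) and Györfi, Kroll, and Walk (2026). They replace kNN by a Voronoi partition, whereas Theorem 3 keeps the kNN search and changes only the labels of hubs. Its proof borrows the averaging argument used for Proto-NN. Blanchard (2022) caps the reuse of a neighbor in noiseless online learning.

## Classifying with SamHub

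Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. pairs, with points in a separable metric space $(\Omega,\rho)$ and labels in $\{0,1\}$. Write $\mu$ for the law of the query $X$, and $\eta(x)=\Pr[Y=1\mid X=x]$. All parameters are deterministic sequences in $n$, and **we always assume $k\to\infty$ and $k/n\to0$**. Every point carries an independent uniform tag in $[0,1]$, and distance ties go to the nearer tag (Devroye et al. 1994).

Let $N(X)$ index the $k$ nearest training points to $X$, and let $N_j$ index the $k$ nearest other training points to $X_j$. Their radii are $r$ and $r_j$. The exact $k$-occurrence of point $i$ is $f_i=|\{j:i\in N_j\}|$.

**Filtering and verifying.** Draw a uniform $s$-subset $\mathcal S$ of the indices. The *voters* of $i$ are $V_i=\{j\in\mathcal S:i\in N_j\}$. The histogram $H_1(i)=|V_i|$ has mean
$$\lambda=ks/n .$$
The candidate set $\mathcal C$ holds the $s$ points with the largest $H_1$, with ties broken without using labels. Each training point then lists its $k$ nearest candidates other than itself, or all of them if there are fewer. The number of these lists that contain $i$ is $H_2(i)$. We write $\mathcal D$ for the training data together with $\mathcal S$.

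**Weighting.** Given scores $h_i\ge0$ with empirical mean $\bar h$ and standard deviation $\sigma$, put $z_i=(h_i-\bar h)/\sigma$, or $z_i=0$ if $\sigma=0$. The weighted rule takes a vote over $N(X)$ with weights $e^{-z_i}$. The *SamHub-weighted rule* uses $h_i=H_2(i)$. The rule hw-kNN uses $h_i=|\{j:i\in N_j,\ Y_j\ne Y_i\}|$.

**Relabeling.** A hub may be unlike the queries that retrieve it, but its voters resemble those queries. Algorithm 1 therefore consults their labels.

> **Algorithm 1: Hub relabeling**
>
> **Require:** Labeled data, $k$, sample size $s$, integer threshold $\theta\ge1$
>
> 1. Run the filtering step to obtain the sets $V_i$.
> 2. Call $i$ a hub if $H_1(i)\ge\theta$.
> 3. Give each hub $i$ the majority of the original labels in $V_i$.
>
> **Ensure:** The unweighted kNN classifier on the relabeled data

**Time complexity.** Algorithm 1 makes at most $sn$ distance computations. A query costs the same as in plain kNN.

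## Theoretical Analysis

A rule *fails completely* on a space if, for some distribution there with Bayes error 0, the limit superior of its expected error is 1. The distribution may depend on the parameter sequences. We use three standard facts.

**(F1)** In $\mathbb R^d$ with any norm, $f_i\le\gamma k$ for a constant $\gamma$ depending on the space (Stone's lemma). To see this, cover the unit sphere by $\gamma-2$ sets of diameter below 1. If $u,v$ have directions in the same set and $\|u\|\le\|v\|$, then $\|u-v\|<\|v\|$. So each set of directions from $X_i$ contributes at most $k$ to $f_i$. Duplicates of $X_i$ contribute at most $k$ on each side of its tag. For distinct points on the line, $f_i\le2k$.

**(F2)** Fix $\delta>0$ and let $A_n=\{x:\mu(B(x,\delta))<4k/n\}$. Separability gives $\mu(A_n)\to0$. By the Chernoff bound, a point outside $A_n$ has list radius above $\delta$ with probability at most $e^{-k/4}$.

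**(F3)** Lipschitz functions are dense in $L^1(\mu)$. Hence, for every $\epsilon>0$, there are $g:\Omega\to[0,1]$ and $\delta>0$ such that $\psi=|\eta-g|$ has $\mathbf E\psi(X)\le\epsilon$, and $|g(x)-g(x')|\le\epsilon$ whenever $\rho(x,x')\le\delta$.

We call an event *rare* if its probability is $O(n^{-c})$ for every $c$. By Markov's inequality and the Borel–Cantelli lemma, almost surely its conditional probability given $\mathcal D$ is eventually at most $1/n$.

### What the Filtering Step Estimates

Let $\pi_i=\frac1k\Pr[i\in N(X)\mid\mathcal D]$ be the share of future votes cast by point $i$. The filtering histogram estimates all these shares at once, with no dependence on dimension.

**Lemma 1.** *Let $T=\sum_i|\pi_i-H_1(i)/(ks)|$. Then $\mathbf ET\le5/\sqrt\lambda$. If $\lambda/\log n\to\infty$, then $T\to0$ almost surely.*

*Proof.* Let $F(x,y)$ be the probability that a fresh point precedes $y$ in the order seen from $x$. Because of the tags, $F(x,X)$ is uniform on $[0,1]$. Define
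$$N^\circ(X)=\{i:F(X,X_i)\le k/n\},\qquad N_j^\circ=\{i\ne j:F(X_j,X_i)\le k/n\}.$$
Put $P_i=\Pr[i\in N^\circ(X)\mid X_i]$ and $G_i=|\{j\in\mathcal S:i\in N_j^\circ\}|$. Each new list and the corresponding true list are initial segments of one order. Their symmetric difference is therefore the difference of their sizes, and
$$T\le\frac{\mathbf E\big[\,||N^\circ(X)|-k|\;\big|\,\mathcal D\big]}{k}+\frac{\sum_i|sP_i-G_i|}{ks}+\frac{\sum_{j\in\mathcal S}||N_j^\circ|-k|}{ks}.$$
The list sizes are binomial, with $n$ or $n-1$ trials and success probability $k/n$. So the first and third terms have means at most $1/\sqrt k$ and $2/\sqrt k$. Given $X_i$ and $\mathcal S$, the count $G_i$ is binomial with $s$ or $s-1$ trials and success probability $P_i$. Since $\mathbf EP_i=k/n$, we get $\mathbf E|sP_i-G_i|\le\sqrt\lambda+k/n$. The middle term thus has mean at most $1/\sqrt\lambda+1/s$. As $\lambda\le\min(k,s)$, the first claim follows.

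For $0<\epsilon<1$, Bernstein's inequality shows that a binomial with mean $m$ deviates by more than $\epsilon(m+\lambda)$ with probability at most $2e^{-\epsilon^2\lambda/3}$. If $\lambda/\log n\to\infty$, it is rare for any of the binomials above to do so. Almost surely, the first and third terms are then at most $2\epsilon+o(1)$, and $\sum_iP_i=\mathbf E[|N^\circ(X)|\mid\mathcal D]=O(k)$. The middle term is eventually at most
$$\frac1{ks}\sum_i(\epsilon sP_i+\epsilon\lambda+P_i)=O(\epsilon)+o(1).\qquad\square$$

In $\mathbb R^d$, apply Lemma 1 with $s=n$ together with (F1). For any $b_i\in[0,1]$ determined by $\mathcal D$,
$$\mathbf E\Big[\frac1k\sum_{i\in N(X)}b_i\Big]\le\gamma\,\mathbf E\Big[\frac1n\sum_ib_i\Big]+\frac5{\sqrt k}.\tag{1}$$

### Building Hard Distributions

We work in $\mathbb R$, $\mathbb R^2$ or the Hilbert space $\ell_2$. A *pattern* is a finite family of disjoint closed balls, called cells, with colors in $\{0,1\}$ and positive masses summing to 1. A distribution *follows* the pattern if $\mu$ is atomless, $\mu$ gives each cell its mass, and $Y$ is the color of the cell of $X$.

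A *$p$-refinement* divides the mass of each cell among finitely many disjoint balls inside it, each with at most half its radius and half its mass. Balls carrying a fraction $p$ of the cell's mass take the opposite color, and the others keep the cell's color.

**Lemma 2.** *Suppose that for every pattern $\Pi$ and every $\epsilon>0$, there are $p\le\epsilon$, $n\ge1/\epsilon$ and a $p$-refinement $\Pi'$ with the following property. Under every distribution following $\Pi'$, a given rule trained on $n$ points outputs the opposite of the $\Pi$-color of $X$ with probability at least $1-\epsilon$. Then the rule fails completely.*

*Proof.* Start with a one-cell pattern $\Pi_0$ and $\epsilon_1=1/2$. Apply the hypothesis to $(\Pi_{j-1},\epsilon_j)$ to get $n_j$ and $\Pi_j$, and set $\epsilon_{j+1}=\epsilon_j/(2n_j)$.

Descend through nested cells at random according to their masses, and let $X$ be the limit point. Its law is atomless and gives every cell its mass. The color changes after step $j$ with probability at most $\sum_{i>j}\epsilon_i\le\epsilon_j/n_j$. So it almost surely stabilizes at a value $Y$. This is a function of $X$, so the Bayes error is 0.

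With probability at least $1-\epsilon_j$, all $n_j$ training labels equal their $\Pi_j$-colors. With probability at least $1-2\epsilon_j$, the query label equals its $\Pi_{j-1}$-color. The expected error at $n_j$ is therefore at least $1-4\epsilon_j$. $\square$

A *gadget* is a finite family of disjoint balls with shares summing to 1, in which balls of total share $p$ are *marked*. Given a pattern and $m_n\to0$, we place $\lceil\nu/m_n\rceil$ scaled copies of equal mass in each cell of mass $\nu$. We make the copies so small that the gaps between them exceed their diameters. Marked balls change color. For large $n$ this is a $p$-refinement, and every copy has mass $(1+o(1))m_n$.

In limits involving these refinements, $\Pi$ and $p$ are fixed, and the distribution following the $n$-th refinement is arbitrary. The conclusions are therefore uniform over those distributions, as Lemma 2 requires.

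A fixed gadget is *balanced* if there is a $\tau$ such that every ball has a *team*. This is a union of balls of total share $\tau$ whose points, seen from anywhere in the given ball, are strictly closer than the rest of the gadget. For such a gadget we take $m_n=k/(\tau n)$.

A point's list and the other training points in its team are then nested sets. Their sizes differ by $o(k)$ in mean, because the latter size is binomial with mean $(1+o(1))k$. Replacing lists by teams thus changes $o(nk)$ entries in expectation, and it makes each count binomial given the location of the point. Hence
$$\frac1n\sum_i\mathbf E\,|f_i/k-c_i|\to0,\tag{2}$$
where $\tau c_i$ is the total share of the balls whose teams contain $X_i$. The same holds for the hw-kNN scores if we count only balls of the opposite marking.

**Lemma 3.** *Take a balanced gadget in $\mathbb R^d$ in which more than a fraction $e^{-1/\sqrt p}$ of every team's mass is marked. Suppose that $\frac1n\sum_i(h_i/k-c_i)^2\to0$ in probability, where $c_i=c\ge0$ on marked balls and $c_i=c'>c$ on the others. Then, with probability tending to 1, the weighted rule outputs the opposite of the $\Pi$-color of $X$.*

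*Proof.* The marked fraction of the sample tends to $p$, so $\sigma/k\to\sigma_0=(c'-c)\sqrt{p(1-p)}$ in probability. The weights are proportional to $w_i=e^{-h_i/\sigma}\le1$. Since $e^{-x}$ is 1-Lipschitz on $[0,\infty)$, the average of $|w_i-e^{-c_i/\sigma_0}|$ tends to 0 in probability, and hence in mean. By (1), so does its average over $N(X)$.

Let $a$ be the marked fraction of the query's team. In probability, the marked team members in $N(X)$ have total weight $k(ae^{-c/\sigma_0}+o(1))$. The rest of the list has total weight $k((1-a)e^{-c'/\sigma_0}+o(1))$. The ratio of the leading terms is at least $ae^{1/\sqrt p}>1$. $\square$

### Weighting by Hub Counts

**Theorem 1.** *Consider the SamHub-weighted rule.*

- *If $\limsup s/n<1$, it is consistent for every distribution on $\mathbb R^d$, for every $d$ and every norm.*
- *If $\limsup s/n=1$, and in particular if the counts are exact, it fails completely on the real line.*

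*Proof.* **Consistency.** The histogram $H_2$ has at most $s$ nonzero entries. Cauchy–Schwarz gives $\sigma^2\ge\bar h^2(n/s-1)$, so
$$e^{-z_i}\le e^{\bar h/\sigma}\le\exp\sqrt{s/(n-s)}\le K\tag{3}$$
for a constant $K$ and all large $n$. The weighted mean label minus $\eta(X)$ equals $M/D$, where
$$M=\frac1k\sum_{i\in N(X)}e^{-z_i}(Y_i-\eta(X)),\qquad D=\frac1k\sum_{i\in N(X)}e^{-z_i}.$$
The weights do not depend on the labels. A variance bound, followed by (F3), (F2) and (1) with $b_i=\psi(X_i)$, gives
$$\mathbf E|M|\le\frac K{\sqrt k}+K\,\mathbf E\Big[\frac1k\sum_{i\in N(X)}|\eta(X_i)-\eta(X)|\Big]\le K(\gamma+2)\epsilon+o(1).$$
Thus $M\to0$ in probability.

For $t>0$, at most $n/t^2$ points have $z_i>t$. By (1) and Markov's inequality, they fill more than half of $N(X)$ with probability at most $2\gamma/t^2+o(1)$. Otherwise $D\ge e^{-t}/2$. Since $t$ is arbitrary and $|M/D|\le1$, we obtain $\mathbf E|M/D|\to0$. The excess error is at most $2\,\mathbf E|M/D|$.

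**Failure.** Restrict to a subsequence with $s/n\to1$. Take intervals of radius $1/4$ around $-3,-1,1,3$. The outer two are marked and have share $p/2$ each. The inner two have share $(1-p)/2$ each. An interval's team consists of both inner intervals and the outer interval on its own side.

This gadget is balanced with $\tau=1-p/2$. So (2) holds with $c=1/(2\tau)$ on the outer intervals and $c'=1/\tau$ on the inner ones. For small $p$, we have $c<0.6$ and $p/2>e^{-1/\sqrt p}$. By Lemmas 2 and 3, it remains to show that the average of $D_i^2$ tends to 0 in probability, where $D_i=|H_2(i)/k-c_i|$.

For large $n$, both $H_2$ and $f$ sum to $nk$, and $H_2(i)\ge f_i$ on $\mathcal C$. Hence
$$\sum_i|H_2(i)-f_i|=2\sum_{i\notin\mathcal C}f_i\le4k(n-s).$$
With (2), this gives $\frac1n\sum_i\mathbf ED_i\to0$.

Next we rule out large hubs created by the verifying step. Let $\mathcal E$ be the event that every non-candidate has $H_1(i)\le2k/3$. By (2), with probability tending to 1, more than $pn/2>n-s$ points have $H_1(i)\le f_i\le2k/3$. One of them must be a candidate, so $\Pr[\mathcal E]\to1$.

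Consider a window of $\ell\ge20k$ consecutive training points, at least $0.9\ell$ of them sampled. Every point but the first and last $k$ has its list inside the window. So $H_1$ sums to at least $k(0.9\ell-2k)\ge0.8k\ell$ there. On $\mathcal E$, the window must contain at least $k$ candidates, since otherwise this sum would be at most $2k^2+2k\ell/3<0.8k\ell$.

If $H_2(i)>2\ell$, then in the verifying step $i$ is listed by a point more than $\ell$ positions away. The $\ell$ points next to $i$ on that side therefore contain fewer than $k$ candidates. On $\mathcal E$, more than $\ell/10$ of them must be unsampled. For each side, this has probability at most $2^\ell(1-s/n)^{\ell/10}$, which is at most $2^{-\ell}$ once $1-s/n\le2^{-20}$. Thus
$$\Pr[\mathcal E\text{ and }H_2(i)>2\ell]\le2^{1-\ell}\quad\text{for all integers }\ell\ge20k,$$
and $\mathbf E[1_{\mathcal E}D_i^3]=O(1)$. Finally, Cauchy–Schwarz gives
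$$\frac1n\sum_i\mathbf E[1_{\mathcal E}D_i^2]\le\Big(\frac1n\sum_i\mathbf ED_i\Big)^{1/2}\Big(\frac1n\sum_i\mathbf E[1_{\mathcal E}D_i^3]\Big)^{1/2}\to0.\qquad\square$$

**Remark.** For the choice $s=0.1n$ of Dong et al., (3) bounds every weight by $e^{1/3}<1.4$, on every data set and for every $k$.

**Theorem 2.** *(a) The rule hw-kNN fails completely on the Euclidean plane. (b) Every rule that outputs one of the original labels in $N(X)$ fails completely on $\ell_2$.*

Part (b) covers all nonnegative weightings. It is a variant of the Preiss example, and we reuse its gadget for Theorem 3.

*Proof.* (a) Take $J=6q+2$ equally spaced unit vectors $v_1,\dots,v_J$ and a sufficiently small $t>0$. Put a tiny marked ball of 1 unit of mass at each $v_l$, and a tiny unmarked ball of $2q$ units at each $tv_l$. Then $p=1/(2q+1)$.

The team of the ball at $tv_l$ consists of all inner balls and the ball at $v_l$. Seen from $v_l$, exactly $2q+1$ outer centers are at distance below 1, and the other outer centers are at distance above 1. Its team consists of those $2q+1$ balls and all inner balls except the one at $-tv_l$. Both kinds of team have $2qJ+1$ units, so the gadget is balanced.

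A marked ball belongs to the teams of $2q$ units of unmarked mass. An unmarked ball belongs to the teams of $J-1>2q$ units of marked mass. So (2) holds for the hw-kNN scores with two values $c<c'$. The scores are at most $\gamma k$, so the convergence also holds in mean square. For large $q$, every team has marked fraction at least $1/(2qJ+1)>e^{-\sqrt{2q+1}}$. Lemmas 2 and 3 apply.

(b) Take balls of radius $1/20$ around the origin and around $n^2$ orthonormal vectors. The central ball is marked and has share $p$, and the other balls split the rest equally. Set $m_n=2k/(pn)$.

With probability tending to 1, the central ball of the query's copy holds at least $k$ training points. The probability that the query shares a non-central ball with a training point is at most $1/n$. Since $1.1<\sqrt2-0.1$, with probability tending to 1 all of $N(X)$ lies in that central ball. Lemma 2 applies. $\square$

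### Relabeling the Hubs

**Theorem 3.** *Algorithm 1 is consistent for every distribution on every separable metric space if and only if*
$$\lambda=ks/n\to\infty\quad\text{and}\quad\theta=O(\lambda).$$
*If, in addition, $\lambda/\log n\to\infty$, its error given $\mathcal D$ converges to the Bayes error almost surely.*

*Proof.* **Sufficiency.** Let $u_i$ be the mean label of $V_i$ if $i$ is a hub, and let $u_i=\eta(X_i)$ otherwise. Put $\xi_i=Y_i-\eta(X_i)$ and
$$Z=\frac1k\sum_{\text{non-hub }i\in N(X)}\xi_i,\qquad Q=|Z|+\frac1k\sum_{i\in N(X)}|u_i-\eta(X)|.$$

Suppose $\eta(X)=\frac12+\Delta$ with $\Delta>0$; the other case is symmetric. A hub relabeled 0 has $|u_i-\eta(X)|\ge\Delta$. So every hub's new label is at least $\eta(X)-|u_i-\eta(X)|/\Delta$, and the mean new label in $N(X)$ is at least $\eta(X)-Q/\Delta$. Disagreement with the Bayes rule thus forces $\Delta^2\le Q$. As a disagreement costs $2\Delta$, the excess error given $\mathcal D$ is at most $2\sqrt{\mathbf E[Q\mid\mathcal D]}$.

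Take $g,\psi,\delta$ from (F3), and let $b_i=|u_i-g(X_i)|\le1$. Then
$$Q\le|Z|+\psi(X)+\epsilon+1_{r>\delta}+\frac1k\sum_{i\in N(X)}b_i .$$
Given $\mathcal D$, the last term has mean $\sum_i\pi_ib_i\le T+\frac1{ks}\sum_iH_1(i)b_i$. A non-hub satisfies $H_1(i)b_i\le\theta\psi(X_i)$. For a hub, the factor $H_1(i)$ cancels the averaging over its voters:
$$H_1(i)b_i\le\Big|\sum_{j\in V_i}\xi_j\Big|+\sum_{j\in V_i}\big(\psi(X_j)+\epsilon+1_{r_j>\delta}\big).$$
Each sampled point belongs to exactly $k$ of the sets $V_i$. Summing gives
$$\mathbf E[Q\mid\mathcal D]\le3\epsilon+T+\frac\theta\lambda\cdot\frac1n\sum_i\psi(X_i)+\frac1s\sum_{j\in\mathcal S}\psi(X_j)+R,\tag{4}$$
where
$$R=\Pr[r>\delta\mid\mathcal D]+\frac1s\sum_{j\in\mathcal S}1_{r_j>\delta}+\mathbf E[\,|Z|\mid\mathcal D]+\frac1{ks}\sum_i\Big|\sum_{j\in V_i}\xi_j\Big| .$$

The first two terms of $R$ vanish in mean by (F2). Given the points and $\mathcal S$, the $\xi_j$ are independent and centered. Since $\sum_i\sqrt{H_1(i)}\le\sqrt{nks}$, the last two terms have means at most $1/\sqrt k$ and $1/\sqrt\lambda$. Lemma 1 and $\theta=O(\lambda)$ now give $\limsup\mathbf EQ=O(\epsilon)$, which proves consistency.

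If $\lambda/\log n\to\infty$, then by Hoeffding's inequality and (F2) the following hold outside a rare event:

- Both averages of $\psi$ in (4) are at most $2\epsilon$.
- At most $\epsilon s$ sampled points lie in $A_n$.
- Every point outside $A_n$, the query included, has list radius at most $\delta$.
- $|Z|\le\epsilon$, and $|\sum_{j\in V_i}\xi_j|\le\epsilon(H_1(i)+\lambda)$ for every $i$.

With Lemma 1, the right side of (4) almost surely has limit superior $O(\epsilon)$.

**Necessity of $\theta=O(\lambda)$.** Suppose $\theta/\lambda\to\infty$ along a subsequence, and use the gadget of Theorem 2(b). There are at most $ks/\theta$ hubs. The query's copy therefore contains $O(m_nks/\theta)=O(k\lambda/(p\theta))=o(k)$ hubs in expectation. With probability tending to 1, a majority of $N(X)$ keeps the marked color, and Lemma 2 applies.

**Necessity of $\lambda\to\infty$.** Suppose $\theta=O(\lambda)$ but $\lambda\not\to\infty$. Along a subsequence, $\theta$ is constant and $\lambda\to\lambda_0\in(0,\infty)$. Let $\mu$ be uniform on $[0,1]$ and $\eta\equiv1/4$. Fix a query $x\in(0,1)$ and write $I_a=[x-ak/n,\,x+ak/n]$.

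With probability tending to 1, $I_{0.35}$ has at least $0.6k$ training points, $I_{0.45}$ has fewer than $k$, and each component of $I_2\setminus I_{0.35}$ has more than $k$. Then each training point in $I_{0.35}$ is listed by $x$, by every other training point in $I_{0.05}$, and by no point outside $I_2$.

Consider the event that $I_2$ contains exactly $\theta$ sampled points, all in $I_{0.05}$ and all labeled 1. By the Poisson limit, its probability tends to $e^{-4\lambda_0}(\lambda_0/40)^\theta/\theta!>0$. When both events occur, at least $0.6k-\theta>k/2$ neighbors of $x$ are relabeled 1. The Bayes label is 0, so the excess error does not vanish. $\square$

**Remark.** The proof also shows that h-FNN, with a fixed threshold, fixed additive smoothing and no distance weights, is consistent in every separable metric space. Take $s=n$ and let each hub vote with $u_i$. The mean vote is then within $Q$ of $\eta(X)$. Smoothing, and any treatment of the points below the threshold, change vote $i$ by $O(1/(1+f_i))$. The effect vanishes because $\sum_i\pi_i/(1+f_i)\le T+1/k$.

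Finally, relabeling keeps the convergence rate of kNN when the sample is a fixed fraction of the data.

**Theorem 4.** *Let $k/\log n\to\infty$ and $L,\alpha,\beta>0$. Writing $B^\circ$ for an open ball, suppose that for all $x,y$ and all $t>0$,*
$$|\eta(x)-\eta(y)|\le L\,\mu\big(B^\circ(x,\rho(x,y))\big)^\alpha,\qquad\Pr\big[0<|\eta(X)-\tfrac12|\le t\big]\le Lt^\beta .$$
*Then the expected excess error of Algorithm 1 is $O\big((k/n)^{\alpha(1+\beta)}+\min(k,\theta)^{-(1+\beta)/2}\big)$.*

*Proof.* Put $m=\min(k,\theta)$ and $b=2L(4k/n)^\alpha$. Except with probability $(n+1)e^{-k/4}$, every entry $y$ in the list of any training point or query $x$ has $\mu(B^\circ(x,\rho(x,y)))\le F(x,y)\le4k/n$. On this event, $\eta$ is within $b$ of $\eta(X)$ at every neighbor of $X$ and at all their voters.

Condition on the points and $\mathcal S$. By symmetry, suppose $\eta(X)=\frac12+\Delta$, and first let $\Delta\ge2b$. All labels consulted then have mean at least $(1+\Delta)/2$.

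By Hoeffding's inequality, a hub in $N(X)$ gets label 0 with probability at most $e^{-\theta\Delta^2/2}$. Suppose the list has $h$ hubs. By Markov's inequality, their new labels sum to at least $3h/4\ge h(1+\Delta)/2$, except with probability $4e^{-\theta\Delta^2/2}$. The other labels sum to more than $(k-h)(1+\Delta)/2-k\Delta/2$, except with probability $e^{-k\Delta^2/2}$. The total then exceeds $k/2$.

With $\Delta=|\eta(X)-\frac12|$, the excess error is therefore at most
$$(n+1)e^{-k/4}+4bL(2b)^\beta+10\,\mathbf E\big[\Delta e^{-m\Delta^2/2}\big].$$
Splitting the range of $\Delta$ into intervals of length $1/\sqrt m$ bounds the expectation by $Lm^{-(1+\beta)/2}\sum_{l\ge1}l^{1+\beta}e^{-(l-1)^2/2}$. The first term decays faster than any power of $n$. $\square$

**Remark.** Take $s=\lceil0.1n\rceil$, $\theta=\lceil2\lambda\rceil$ and $k=\lceil n^{2\alpha/(2\alpha+1)}\rceil$. Algorithm 1 is then almost surely consistent in every separable metric space. Under the conditions of Theorem 4, it has the rate $n^{-\alpha(1+\beta)/(2\alpha+1)}$. This is the rate proved for kNN and Proto-$k$-NN (Chaudhuri and Dasgupta 2014; Györfi and Weiss 2021), neither of which is consistent in all such spaces.

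## Conclusion

Under the standard conditions on $k$, SamHub's weighted classifier is consistent for all distributions on $\mathbb R^d$ exactly when a fixed fraction of the points is eventually left out of the candidate set. In general metric spaces weighting is not enough, while relabeling the hubs found with $\omega(n/k)$ samples is.

These results are asymptotic, and the complete failures use Cantor-like distributions. We have not run experiments, and the consistency theorems do not cover non-metric measures such as the dot product or dynamic time warping.
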